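\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\Flt}{Flt}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Why do generalized cross-polyhedra give good cuts?\\ A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basu and Sankaranarayanan proved that, for rational $b$, the cuts from generalized cross-polyhedra approximate the closure given by all maximal $b+\Z^n$ free sets and their trivial liftings, within a factor depending only on $n$ and $b$. We give a short proof of this theorem. It consists of one induction, in which valid inequalities are extended from a hyperplane and one coefficient is rounded. The proof also lowers the factor from $(q4^{n-1}\Flt(n))^{n-1}$ to $nq\Flt(n)$, where $q$ is the denominator of $b$ and $\Flt(n)$ is the flatness constant, and it shows that unimodular copies of axis-aligned simplices and cylinders over them already suffice.
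\end{abstract}

\section{Introduction}

Fix $n\in\N$ and $b\in\R^n\setminus\Z^n$. This note is about cutting planes for the \emph{mixed-integer corner polyhedra}
\[
X(R,P):=\conv\{(s,y)\in\R^k_+\times\Z^\ell_+ : Rs+Py\in b+\Z^n\},
\]
where $R$ has columns $r_1,\dots,r_k\in\R^n$ and $P$ has columns $p_1,\dots,p_\ell\in\R^n$.

By a \emph{$b+\Z^n$ free set} we mean a closed convex set $B\subseteq\R^n$ whose interior contains $0$ and no point of $b+\Z^n$. By Zorn's lemma, each such set lies in a maximal one. The \emph{gauge} of $B$ and its \emph{trivial lifting} are
\[
\psi_B(x):=\inf\{\lambda>0: x\in\lambda B\},\qquad
\widetilde{\psi_B}(x):=\min\Big\{1,\ \inf_{z\in\Z^n}\psi_B(x+z)\Big\}.
\]
The theory of intersection cuts and their strengthening \cite{bal,baljer,dw,gj} shows that $X(R,P)$ lies in
\[
H_B(R,P):=\Big\{(s,y)\in\R^{k+\ell}_+ : \sum_{i=1}^k\psi_B(r_i)s_i+\sum_{i=1}^\ell\widetilde{\psi_B}(p_i)y_i\ge1\Big\}.
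\]

Maximal free sets can be complicated, so one looks for an explicit subfamily whose cuts are nearly as strong. Basu and Sankaranarayanan \cite{BS} proposed the family $\mathcal G_b$ of \emph{generalized cross-polyhedra} (Definition~\ref{def:gcp}). Their main theorem says that restricting to this family loses only a factor depending on $n$ and $b$.

\subsection{Summary of results}

The \emph{denominator} of $b\in\Q^n$ is the least $q\in\N$ with $qb\in\Z^n$. We write $\Flt(n)$ for the flatness constant (Definition~\ref{def:flt}).

\begin{enumerate}
\item We give a short proof of the approximation theorem \cite[Theorem 1.6]{BS}, in the following form.

\begin{theorem}\label{thm:approx}
Let $b\in\Q^n\setminus\Z^n$ have denominator $q$. For matrices $R,P$, put
\[
M(R,P):=\bigcap_{B\text{ maximal $b+\Z^n$ free}}H_B(R,P),\qquad
G(R,P):=\bigcap_{B\in\mathcal G_b}H_B(R,P).
\]
Then $M(R,P)\subseteq G(R,P)\subseteq\frac{1}{nq\Flt(n)}\,M(R,P)$ for all $R,P$.
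\end{theorem}

As in \cite{BS}, this comes from a geometric statement: every free set, shrunk by the factor above, fits inside a member of $\mathcal G_b$ (Theorem~\ref{thm:main}). The factor in \cite[Theorem 2.6]{BS} is $(q4^{n-1}\Flt(n))^{n-1}$. The member of $\mathcal G_b$ that we find has at most $n+1$ facets. Hence the factor $4^{n-1}q\Flt(n)$ of Averkov, Basu and Paat \cite[Theorem 3]{ABP}, for cuts from free sets with at most $n+1$ facets, also improves to $nq\Flt(n)$.

\item The statement of \cite[Theorem 2.6]{BS} has the largest denominator of a coordinate of $b$ in place of $q$. This has to be read as a common denominator, which is what the proof in \cite{BS} uses and what \cite{ABP} assumes. The next result shows that the other reading is false. It plays no part in the proof of Theorem~\ref{thm:approx}.

\begin{theorem}\label{thm:lower}
Let $b=v/q$, where $v\in\Z^3$ is primitive and $q\ge2$ is an integer. There is a $b+\Z^3$ free set $L$ such that no member of $\mathcal G_b$ contains $\frac1\alpha L$ for any $0<\alpha\le q/3$.
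\end{theorem}

For $b=(\frac1N,\frac1{N+1},\frac1{N+2})$ with $N$ odd, the factor must therefore exceed $N^3/3$, whereas the other reading would give $(16(N+2)\Flt(3))^2$.
\end{enumerate}

\subsection{Discussion}

The proof in \cite{BS} uses two inductions. The first approximates a free set by a free simplex, or a cylinder over one. At each step it builds a truncated cone and applies a lemma from \cite{ABP} to inscribe a simplex in it. The second induction approximates the simplex by a generalized cross-polyhedron, and it calls the first again in every dimension. Both inductions shrink the set at every step, so the losses multiply.

Our induction constructs no convex bodies and does no shrinking. It maintains a list of integer linear forms that are bounded above on the free set, together with one positive combination of them that is bounded below. When the dimension goes up, each form acquires a new coefficient, which we round to an integer at a small additive cost. The combination is left with some multiple of the new coordinate, over which we have no control. No control is needed: we add that coordinate to the list, with the sign that makes its weight positive. In the end the inequalities describe an axis-aligned simplex, and such a simplex is a generalized cross-polytope for every choice of positive weights.

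The induction relies on two classical results, the flatness theorem and the finite-dimensional Hahn--Banach theorem. Both are also used in \cite{BS}, the second in the form of a separation argument.

\subsection{Related literature}

Basu, Bonami, Cornu\'ejols and Margot \cite{bbcm} compared the closures of different families of free sets in the plane, and \cite{ABP} did so in all dimensions. The papers \cite{ABP,BS} are the closest to this note, and we know of no proof of the approximation theorem other than the one in \cite{BS}. We take the frame of our induction from these two papers: choose a flat direction, stop if it yields a split, and otherwise pass to a hyperplane section and extend its inequalities. The passage from the geometric statement to closures also follows \cite{BS}.

Our rounding step is the size reduction of lattice basis reduction; see Lov\'asz and Scarf \cite{LS} for a version with general norms. Generalized cross-polytopes, including the simplices used here, come from the coproduct construction of Averkov and Basu \cite{AB}, extended by Basu and Paat \cite{BP}. Those papers show that these sets are maximal and have unique minimal liftings. We need neither fact.

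\subsection{Outline}

Section~\ref{sec:approx} contains the whole proof of Theorem~\ref{thm:approx}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\section{Approximation by generalized cross-polyhedra}\label{sec:approx}

\begin{definition}[Generalized cross-polyhedra \cite{BS}]\label{def:gcp}
The \emph{generalized cross-polytopes} in $\R$ are the intervals $I_a:=[a,a+1]$ with $a\in\Z$. Those in $\R^m$, $m\ge2$, are the sets
\begin{equation}\label{eq:gcp}
\conv\Big(\big(c+\tfrac1\nu(C-c)\big)\times\{\gamma\}\ \cup\ \{c\}\times\big(\gamma+\tfrac1{1-\nu}(I_{\lfloor\gamma\rfloor}-\gamma)\big)\Big),
\end{equation}
where $C\subseteq\R^{m-1}$ is a generalized cross-polytope, $c\in C$, $\gamma\in\R$ and $0<\nu<1$. The family $\mathcal G_b$ consists of the sets $b+U(C\times\R^{n-m})$ that have $0$ in their interior, where $1\le m\le n$, $C\subseteq\R^m$ is a generalized cross-polytope and $U$ is a unimodular matrix.
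\end{definition}

The matrix $U$ is one of the parameters of the family in \cite[Section 1.2]{BS}, and the proof in \cite{BS} uses it as well. We record two consequences of the definition. Below, $e^i$ is the $i$-th unit vector.

\begin{lemma}\label{lem:facts}
\leavevmode
\begin{itemize}
\item[(i)] A generalized cross-polytope in $\R^m$ is covered by $m$ slabs $\{x:x_i\in I_{a_i}\}$, $i=1,\dots,m$. Consequently, the members of $\mathcal G_b$ are $b+\Z^n$ free.
\item[(ii)] If $\mu_1,\dots,\mu_m>0$ have sum $1$, then the simplex
\[
\Delta_\mu:=\{z\in\R^m_+:\mu\cdot z\le1\}=\conv\{0,e^1/\mu_1,\dots,e^m/\mu_m\}
\]
and its integer translates are generalized cross-polytopes.
\end{itemize}
\end{lemma}

\begin{proof}
(i) A point of \eqref{eq:gcp} has the form $\big(c+\frac\theta\nu(x-c),\ \gamma+\frac{1-\theta}{1-\nu}(t-\gamma)\big)$ with $x\in C$, $t\in I_{\lfloor\gamma\rfloor}$ and $\theta\in[0,1]$. Its first component is in $C$ if $\theta\le\nu$, and its second is in $I_{\lfloor\gamma\rfloor}$ otherwise. The covering follows by induction. An arbitrarily small perturbation moves an integer point out of all $m$ slabs, so no integer point is interior.

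(ii) For $m=1$ we have $\Delta_\mu=I_0$. For $m\ge2$, use \eqref{eq:gcp} with $c=0$, $\gamma=0$, $\nu=1-\mu_m$ and $C=\Delta_{(\mu_1,\dots,\mu_{m-1})/\nu}$. The construction commutes with integer translations.
\end{proof}

\begin{definition}[Lattice width and flatness]\label{def:flt}
For $K\subseteq\R^n$ and $u\in\R^n$, let $w(K,u):=\sup_{x,y\in K}u\cdot(x-y)$. The \emph{lattice width} $w(K)$ is the infimum of $w(K,u)$ over $u\in\Z^n\setminus\{0\}$. The \emph{flatness constant} $\Flt(n)$ is the supremum of $w(K)$ over all $n$-dimensional closed convex sets $K\subseteq\R^n$ with $\intr(K)\cap\Z^n=\emptyset$.
\end{definition}

\begin{theorem}[Flatness theorem; see \cite{barvinok}]
$\Flt(n)$ is finite, and indeed $\Flt(n)\le n^{5/2}$.
\end{theorem}

We only use finiteness. A recent preprint of Wang and Xue \cite{WX} gives $\Flt(n)\le 2n$, which would bound our factor by $2n^2q$. Note that $\Flt(1)=1$, and that $\Flt(n-1)\le\Flt(n)$ because $w(K\times\R)=w(K)$.

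Here is the geometric statement behind Theorem~\ref{thm:approx}.

\begin{theorem}\label{thm:main}
Let $b\in\Q^n\setminus\Z^n$ have denominator $q$, and let $L$ be a $b+\Z^n$ free set. Then some $B\in\mathcal G_b$ with at most $n+1$ facets contains $\frac1{nq\Flt(n)}L$.
\end{theorem}

For $n\ge2$ this implies \cite[Theorem 2.6]{BS}, since $nq\Flt(n)\le(q4^{n-1}\Flt(n))^{n-1}$. For $n=1$ that theorem only asserts the obvious fact that $L$ lies between two consecutive points of $b+\Z$.

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Each $B\in\mathcal G_b$ is free, so it lies in a maximal free set $B'$, and $H_{B'}(R,P)\subseteq H_B(R,P)$. This gives the first inclusion. For the second, let $\alpha=nq\Flt(n)\ge1$. Given a maximal free set $L$, Theorem~\ref{thm:main} provides $B\in\mathcal G_b$ with $\psi_B\le\alpha\psi_L$, and hence $\widetilde{\psi_B}\le\alpha\widetilde{\psi_L}$. Thus $G(R,P)\subseteq H_B(R,P)\subseteq\frac1\alpha H_L(R,P)$. Now intersect over $L$.
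\end{proof}

It remains to prove Theorem~\ref{thm:main}. The two classical results enter through the following properties of a $b+\Z^n$ free set $L$.

\begin{itemize}
\item[(F)] \emph{Some primitive $v\in\Z^n$ satisfies $|v\cdot x|\le\Flt(n)$ for all $x\in L$.}

Since $L$ contains a ball, its lattice width is attained, necessarily by a primitive vector. The bound follows because $0\in L$.

\item[(E)] \emph{Let $\delta>0$. If $a\cdot x'\le\delta$ whenever $(x',0)\in L$, then there is $t\in\R$ such that $a\cdot x'+tx_n\le\delta$ for all $(x',x_n)\in L$.}

The hypothesis says that $a\cdot x'\le\delta\psi_L(x',0)$ for all $x'\in\R^{n-1}$. By the Hahn--Banach theorem, this linear form extends to one on $\R^n$ that is dominated by the sublinear function $\delta\psi_L$.
\end{itemize}

\begin{lemma}\label{lem:key}
Let $b\in\R^n\setminus\Z^n$, let $L$ be a $b+\Z^n$ free set, and put $F=\Flt(n)$. There are vectors $u^1,\dots,u^m$ forming part of a basis of $\Z^n$, with $u^1\cdot b\notin\Z$, and positive weights $\lambda_1=1,\lambda_2,\dots,\lambda_m$, such that every $x\in L$ satisfies
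\begin{equation}\label{eq:key}
u^i\cdot x\le nF\quad(i=1,\dots,m)\qquad\text{and}\qquad\sum_{i=1}^m\lambda_i\,u^i\cdot x\ge-F.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $n$. Take $v$ from (F). If $v\cdot b\notin\Z$, as is always the case when $n=1$, then $m=1$ and $u^1=v$ will do.

Suppose that $v\cdot b\in\Z$. The statement is unaffected by a unimodular change of coordinates and by adding an integer vector to $b$. So we may assume that $v=e^n$ and $b=(b',0)$, where $b'\notin\Z^{n-1}$. The section $\{x':(x',0)\in L\}$ has gauge $\psi_L(\cdot,0)$, so it is $b'+\Z^{n-1}$ free. Let $v^1,\dots,v^m\in\Z^{n-1}$ and $\lambda_1,\dots,\lambda_m$ be given for it by the induction hypothesis. Extending its inequalities by (E), we find reals $t_1,\dots,t_m,t$ such that every $x=(x',x_n)\in L$ satisfies
\[
v^i\cdot x'+t_ix_n\le(n-1)F\quad(i=1,\dots,m)\qquad\text{and}\qquad\sum_{i=1}^m\lambda_i\,v^i\cdot x'+tx_n\ge-F.
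\]
Put $u^i:=(v^i,\lfloor t_i\rfloor)$. Then $u^1,\dots,u^m,e^n$ is part of a basis of $\Z^n$, and $u^1\cdot b=v^1\cdot b'\notin\Z$. Since $|x_n|\le F$ on $L$, the first $m$ inequalities give $u^i\cdot x\le nF$. The last one reads
\[
\sum_{i=1}^m\lambda_i\,u^i\cdot x+\tau x_n\ge-F,\qquad\text{where }\tau:=t-\sum_{i=1}^m\lambda_i\lfloor t_i\rfloor.
\]
If $\tau=0$, we are done. Otherwise append $u^{m+1}:=\sign(\tau)e^n$ with weight $\lambda_{m+1}:=|\tau|$, and note that $u^{m+1}\cdot x\le F$ on $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:key}. Choose $\beta_i\in(0,1]$ such that $k_i:=\beta_i-u^i\cdot b$ is an integer, and define $z(x)\in\R^m$ by $z_i(x):=\beta_i-u^i\cdot x$. Each $\beta_i$ is a multiple of $1/q$, and $\beta_1\ne1$. Hence $\beta_i\ge1/q$ for all $i$, and $\beta_1\le1-1/q$. For $x\in\frac1{nqF}L$, the inequalities \eqref{eq:key} therefore give
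\[
z_i(x)\ge\beta_i-\frac1q\ge0\qquad\text{and}\qquad
\sum_{i=1}^m\lambda_iz_i(x)\le\Big(\sum_{i=1}^m\lambda_i\Big)-\frac1q+\frac1{nq}\le\sum_{i=1}^m\lambda_i.
\]
So $\frac1{nqF}L$ lies in $B:=\{x:z(x)\in\Delta_\mu\}$, where $\mu:=\lambda/\sum_i\lambda_i$. In particular, $0\in\intr(B)$. Let $V$ be a unimodular matrix whose first $m$ rows are $-u^1,\dots,-u^m$. Since $z_i(x)=k_i-u^i\cdot(x-b)$, we have
\[
B=b+V^{-1}\big((\Delta_\mu-k)\times\R^{n-m}\big).
\]
This set has $m+1$ facets, and it belongs to $\mathcal G_b$ by Lemma~\ref{lem:facts}(ii).
\end{proof}

\begin{remark}
Definition~\ref{def:gcp} allows the center $(c,\gamma)$ to be a vertex, and Lemma~\ref{lem:facts}(ii) takes advantage of this. Cross-polytopes with an interior center and $2^m$ facets can be used instead, at the cost of a factor $2$. Let $\varepsilon=\frac1{2q}$ and $f=(\varepsilon,\dots,\varepsilon)$. With $c=(\varepsilon,\dots,\varepsilon)$ and $\gamma=\varepsilon$ at every stage, the same recursion produces
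\[
\conv\Big\{f-\tfrac{\varepsilon}{\mu_i}e^i,\ f+\tfrac{1-\varepsilon}{\mu_i}e^i: i=1,\dots,m\Big\}\ \supseteq\ \{z:z\ge f,\ \mu\cdot z\le1\}.
\]
By the computation above, this set contains $z(x)$ for all $x\in\frac1{2nqF}L$. For $n\ge2$, the factor $2nqF$ is still no larger than the one in \cite{BS}.
\end{remark}

\section{The role of the denominator: Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

The \emph{relative width} of a strip $\{x\in\R^2:a\le u\cdot x\le a+1\}$ with respect to a triangle $K$ is $1/w(K,u)$. We use three facts about the plane.
\begin{itemize}
\item[(a)] There is a triangle $T$ with no integer point in its interior and $w(T)=1+2/\sqrt3>2.1$ \cite{hurkens}.
\item[(b)] If two strips cover a triangle, their relative widths sum to at least $1$. This is a known case of Bang's affine plank problem; see \cite{hunter,moser}.
\item[(c)] A strip of relative width $\rho$ covers at most a fraction $2\rho$ of the area of a triangle. Indeed, let $\ell$ be the length of the longest chord parallel to the strip, and let $h$ be the Euclidean width of the triangle in the perpendicular direction. The triangle has area $\ell h/2$, and the strip covers area at most $\ell\rho h$.
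\end{itemize}

After a unimodular transformation, we may assume that $b=(0,0,1/q)$. Fix $c\in\intr(T)$ and consider the pyramid
\[
L:=\Big\{(x,t/q)\ :\ -\tfrac1{20}\le t\le q,\ \ x\in tc+\tfrac{20t+1}{21}(T-c)\Big\}.
\]
It has $0$ in its interior. Among the planes $x_3\in1/q+\Z$ it meets only $x_3=1/q$, where its section is $T$. So $L$ is $b+\Z^3$ free.

Let $0<\alpha\le q/3$. For $0<t\le3$, the section $K_t$ of $\frac1\alpha L$ at height $t/q$ is a translate of $\frac{20\alpha t+1}{21\alpha}T$. By (a), $w(K_t)>2t$.

Suppose that $\frac1\alpha L\subseteq B$ for some $B\in\mathcal G_b$. By Lemma~\ref{lem:facts}(i), $B$ is covered by at most three slabs $\{x:a_i\le u^i\cdot(x-b)\le a_i+1\}$, where $a_i\in\Z$ and the $u^i$ are distinct rows of a unimodular matrix. At most one slab is horizontal, that is, has $u^i=\pm e^3$. Every other slab meets the plane of $K_t$ in a strip of relative width at most $1/w(K_t)$.

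If no slab is horizontal, then $K_3$ is covered by at most three strips of relative width less than $1/6$. This contradicts (c). If one slab is horizontal, it lies on one side of the plane $x_3=1/q$. Since $w(K_1)>2$, we can choose $t$ near $1$ so that this slab misses $K_t$ and $w(K_t)>2$. Then $K_t$ is covered by at most two strips of relative width less than $1/2$, which contradicts (b). \qed

\begin{thebibliography}{99}

\bibitem{AB} G. Averkov and A. Basu, \emph{Lifting properties of maximal lattice-free polyhedra}, Math. Program. 154 (2015), 81--111.

\bibitem{ABP} G. Averkov, A. Basu and J. Paat, \emph{Approximation of corner polyhedra with families of intersection cuts}, SIAM J. Optim. 28 (2018), 904--929. Numbering as in arXiv:1705.02015.

\bibitem{bal} E. Balas, \emph{Intersection cuts---a new type of cutting planes for integer programming}, Oper. Res. 19 (1971), 19--39.

\bibitem{baljer} E. Balas and R. G. Jeroslow, \emph{Strengthening cuts for mixed integer programs}, European J. Oper. Res. 4 (1980), 224--234.

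\bibitem{barvinok} A. Barvinok, \emph{A Course in Convexity}, American Mathematical Society, 2002.

\bibitem{bbcm} A. Basu, P. Bonami, G. Cornu\'ejols and F. Margot, \emph{On the relative strength of split, triangle and quadrilateral cuts}, Math. Program. 126 (2011), 281--314.

\bibitem{BP} A. Basu and J. Paat, \emph{Operations that preserve the covering property of the lifting region}, SIAM J. Optim. 25 (2015), 2313--2333.

\bibitem{BS} A. Basu and S. Sankaranarayanan, \emph{Can cut-generating functions be good and efficient?}, SIAM J. Optim. 29 (2019), 1190--1210. Numbering as in arXiv:1803.00667.

\bibitem{dw} S. S. Dey and L. A. Wolsey, \emph{Two row mixed-integer cuts via lifting}, Math. Program. 124 (2010), 143--174.

\bibitem{gj} R. E. Gomory and E. L. Johnson, \emph{Some continuous functions related to corner polyhedra}, Math. Program. 3 (1972), 23--85.

\bibitem{hunter} H. F. Hunter, \emph{Some special cases of Bang's inequality}, Proc. Amer. Math. Soc. 117 (1993), 819--821.

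\bibitem{hurkens} C. A. J. Hurkens, \emph{Blowing up convex sets in the plane}, Linear Algebra Appl. 134 (1990), 121--128.

\bibitem{LS} L. Lov\'asz and H. E. Scarf, \emph{The generalized basis reduction algorithm}, Math. Oper. Res. 17 (1992), 751--764.

\bibitem{moser} W. O. J. Moser, \emph{On the relative widths of coverings by convex bodies}, Canad. Math. Bull. 1 (1958), 154.

\bibitem{WX} J. Wang and F. Xue, \emph{The flatness and subspace flatness conjectures}, preprint, arXiv:2612.28987, 2026.

\end{thebibliography}
\end{document}
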